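# An Elementary Proof of the Refined Random Coding Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The refined random coding bound of Altuğ and Wagner is proved by elementary means. The bound concerns i.i.d. random codes of length $N$ on a discrete memoryless channel, at a fixed rate strictly between the critical rate and the mutual information of the input distribution. Its pre-factor is $O(N^{-1/2})$ if the input distribution and the channel form a singular pair, and $O(N^{-(1+\rho)/2})$ otherwise, where $-\rho$ is the slope of the random coding exponent. Each case follows from one application of a sharpened Markov inequality for products, which in turn follows from the Cauchy–Schwarz inequality. No normal approximation or typical set is used, and the constants are explicit and valid for every $N$.

## I. Introduction

The random coding bound of Fano [1] and Gallager [2] shows that the error probability on a discrete memoryless channel (DMC) can be made to decay exponentially at every rate below capacity. Its pre-factor is $O(1)$. Elias [3] and Dobrushin [4] found polynomially decaying pre-factors for certain symmetric channels. Altuğ and Wagner [5, Theorem 1] found them for general DMCs above the critical rate, by perturbing Fano's auxiliary set and applying sharp large deviations estimates in one and two dimensions.

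The simplest earlier proof that we know is due to Scarlett, Martinez and Guillén i Fàbregas [6]. In the nonsingular case, it first restricts the output to a typical set, whose complement is handled by the method of types. It then makes two changes of measure, one for the competing codeword and one for the transmitted codeword and the output. Each is followed by a consequence of the Berry–Esseen theorem [7, Lemma 47], and the two steps contribute $N^{-\rho/2}$ and $N^{-1/2}$, respectively. Later work [8], [9] uses local limit theorems to obtain finer asymptotics, including the constants.

This paper proves [5, Theorem 1] in full from two observations.

1. For $0<\rho<1$, Gallager's bound remains true, up to a factor $1/(\rho(1-\rho))$, if the mean of $T=W^N(\mathbf y|\mathbf X)^{1/(1+\rho)}$ over the random codeword $\mathbf X$ is replaced by the smaller quantity $\sup_t t\Pr\{T\ge t\}$. The proof compares a Riemann sum with an integral (Lemma 3).

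2. Markov's inequality improves by a factor $O((k+1)^{-1/2})$ for a product of independent nonnegative factors, if $k$ of them share a fixed law with two distinct positive atoms. The proof uses symmetry and the Cauchy–Schwarz inequality (Lemma 2).

Gallager's bound raises the mean of $T$ to the power $1+\rho$. A single gain of $N^{-1/2}$ in Markov's inequality therefore produces the entire nonsingular pre-factor. The singular case needs only the second observation.

The only facts we import are textbook properties of Gallager's function $E_{\mathrm o}$. Remarks 2–4 identify the ideas taken from earlier work. We do not seek the best constants, and we do not revisit the supplementary results of [5] on subdifferentials and on rates below the critical rate.

## II. Notation, Definitions and Statement of the Result

### A. Notation

The channel $W$ has finite input alphabet $\mathcal X$ and finite output alphabet $\mathcal Y$, and $Q$ is a distribution on $\mathcal X$. Their $N$-fold products are $W^N$ and $Q^N$, and sequences of length $N$ are set in boldface. We write $I(Q;W)$ for the mutual information and $C$ for the capacity. Logarithms are natural and rates are nonnegative.

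### B. Definitions

Gallager's function and the random coding exponents are

$$
E_{\mathrm o}(\rho,Q):=-\log\sum_{y}\Big[\sum_x Q(x)W(y|x)^{1/(1+\rho)}\Big]^{1+\rho},
$$

$$
E_{\mathrm r}(R,Q):=\max_{0\le\rho\le1}\{E_{\mathrm o}(\rho,Q)-\rho R\},\qquad E_{\mathrm r}(R):=\max_Q E_{\mathrm r}(R,Q). \tag{1}
$$

The function $E_{\mathrm o}(\cdot,Q)$ is concave on $[0,\infty)$, vanishes at $0$, and has derivative $I(Q;W)$ there [2, Theorem 5.6.3]. Its derivative at $1$ is denoted by $R_{\mathrm{cr}}(Q)$. The critical rate $R_{\mathrm{cr}}$ of the channel is the largest $R$ for which $E_{\mathrm r}(R)=\max_QE_{\mathrm o}(1,Q)-R$.

An $(N,R)$ code has length $N$ and $\lceil e^{NR}\rceil$ codewords. When these are drawn independently from $Q^N$, the expected error probability of maximum likelihood decoding is written $\bar P_{\mathrm e}(Q,N,R)$. Ties count as errors.

**Definition 1 ([5]).** The pair $(Q,W)$ is *singular* if $W(y|x)=W(y|z)$ whenever $Q(x)W(y|x)Q(z)W(y|z)>0$, and *nonsingular* if this fails. The channel is *singular at rate $R$* if $(Q,W)$ is singular for every $Q$ attaining $E_{\mathrm r}(R)$, and *nonsingular at rate $R$* if this fails.

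For $R_{\mathrm{cr}}(Q)<R<I(Q;W)$, put

$$
\rho_R^*(Q):=-\frac{\partial E_{\mathrm r}(r,Q)}{\partial r}\Big|_{r=R}.
$$

Lemma 1 below shows that this derivative exists.

### C. Results

**Theorem 1 (Altuğ and Wagner [5]).** Suppose that $R_{\mathrm{cr}}(Q)<R<I(Q;W)$.

(i) If $(Q,W)$ is singular, there is a constant $K_1=K_1(W,Q,R)$ such that, for every $N\ge1$,

$$
\bar P_{\mathrm e}(Q,N,R)\le \frac{K_1}{\sqrt N}\,e^{-NE_{\mathrm r}(R,Q)}. \tag{2}
$$

(ii) If $(Q,W)$ is nonsingular, there is a constant $K_2=K_2(W,Q,R)$ such that, for every $N\ge1$,

$$
\bar P_{\mathrm e}(Q,N,R)\le \frac{K_2}{N^{(1+\rho^*_R(Q))/2}}\,e^{-NE_{\mathrm r}(R,Q)}. \tag{3}
$$

In each case, for every $N\ge 1$, some $(N,R)$ code has maximal error probability at most six times the stated bound.

*Proof:* See Section III. ∎

**Corollary 1 ([5]).** Suppose that $R_{\mathrm{cr}}<R<C$. There are $(N,R)$ codes with maximal error probability $O(N^{-\beta}e^{-NE_{\mathrm r}(R)})$, where

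(i) $\beta=1/2$ if $W$ is singular at rate $R$;

(ii) $\beta=(1+\bar\rho^*_R-\epsilon)/2$ if $W$ is nonsingular at rate $R$. Here $\epsilon>0$ is arbitrary, and $\bar\rho^*_R$ is the supremum of $\rho^*_R(Q)$ over those $Q$ that attain $E_{\mathrm r}(R)$ and make $(Q,W)$ nonsingular.

*Proof:* Let $Q$ attain $E_{\mathrm r}(R)$. Since $R<C$, we have $E_{\mathrm r}(R,Q)>0$, so $R<I(Q;W)$. Since $R>R_{\mathrm{cr}}$, the value $\rho=1$ is not a maximizer in (1), so $R>R_{\mathrm{cr}}(Q)$. Thus Theorem 1 applies to $Q$. For item (ii), choose $Q$ with $(Q,W)$ nonsingular and $\rho^*_R(Q)\ge\bar\rho^*_R-\epsilon$. ∎

**Remark 1.** The statement of Theorem 1 in [5] also assumes $R_{\mathrm{cr}}<C$. The proof below does not use this assumption.

## III. Proof of Theorem 1

### A. Overview

Fix $Q$ and $R$ as in the theorem. The first lemma is the usual identification of the slope with the optimal parameter in (1).

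**Lemma 1.** The number $\rho:=\rho^*_R(Q)$ exists, lies in $(0,1)$, and satisfies $E_{\mathrm r}(R,Q)=E_{\mathrm o}(\rho,Q)-\rho R$.

*Proof:* See Appendix A. ∎

We keep this value of $\rho$ from now on. For $L\ge1$, let $p(N,L)$ be the ensemble error probability with $L+1$ codewords. Given the transmitted word $\mathbf x$ and the output $\mathbf y$, each of the $L$ competing codewords causes an error with probability

$$
u(\mathbf x,\mathbf y):=Q^N\{\mathbf z: W^N(\mathbf y|\mathbf z)\ge W^N(\mathbf y|\mathbf x)\}.
$$

Truncating the union bound at one gives the random coding union bound [7, Theorem 16], which is also the starting point of [6]:

$$
p(N,L)\le\sum_{\mathbf y}\sum_{\mathbf x}Q^N(\mathbf x)W^N(\mathbf y|\mathbf x)\min\{1,L\,u(\mathbf x,\mathbf y)\}. \tag{4}
$$

We shall deduce that, for some $K=K(W,Q,R)$,

$$
p(N,L)\le K N^{-\beta}L^\rho e^{-NE_{\mathrm o}(\rho,Q)}\qquad\text{for all }N,L\ge1, \tag{5}
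$$

where $\beta=1/2$ for a singular pair and $\beta=(1+\rho)/2$ for a nonsingular pair.

This suffices for the theorem. Taking $L=\lceil e^{NR}\rceil-1\le e^{NR}$ and using Lemma 1 gives (2) and (3). Taking $L=2\lceil e^{NR}\rceil-1\le3e^{NR}$ gives a code with $2\lceil e^{NR}\rceil$ codewords whose average error probability is at most three times the same bound. Each codeword in its better half has error probability at most twice the average. That half is the required $(N,R)$ code.

In both cases, the power of $N$ in (5) comes from the next lemma.

**Lemma 2.** Let $F$ be a nonnegative random variable with finitely many values. Suppose that it takes two values $0<a<b$ with probabilities $p_a,p_b>0$, and set

$$
c:=\frac{b}{b-a}\sqrt{\mathbb E[F]\Big(\frac1{ap_a}+\frac1{bp_b}\Big)}.
$$

Let $T$ be a finite product of independent nonnegative random variables with finitely many values, $k\ge0$ of which are distributed as $F$. Then

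$$
t\Pr\{T\ge t\}\le\frac{c}{\sqrt{k+1}}\,\mathbb E[T]\qquad\text{for all }t>0. \tag{6}
$$

*Proof:* See Appendix B. ∎

**Remark 2.** The order of the gain in (6) is classical. It appears in the theorem of Bahadur and Ranga Rao [10], and (6) with another constant can be derived from [7, Lemma 47]. Our proof instead adapts the standard argument that a symmetric monotone Boolean function of $n$ variables has influences at most $n^{-1/2}$ [11, Section 2.2].

### B. Proof of item (i) of Theorem 1

Let $(Q,W)$ be singular, and put $q(y):=Q\{x:W(y|x)>0\}$. When $q(y)>0$, the positive values of $W(y|\cdot)$ on the support of $Q$ all equal one number $w(y)$. The channel output $Y$ under input distribution $Q$ therefore has law $w(y)q(y)$, and

$$
e^{-E_{\mathrm o}(\lambda,Q)}=\sum_{y:\,q(y)>0} w(y)q(y)^{1+\lambda}=\mathbb E[q(Y)^\lambda]\qquad(\lambda\ge0). \tag{7}
$$

If $q(Y)$ were almost surely constant, then $E_{\mathrm o}(\cdot,Q)$ would be linear, contrary to $R_{\mathrm{cr}}(Q)<I(Q;W)$. Hence $F:=q(Y)^\rho$ takes two distinct positive values. Let $c$ be its constant in Lemma 2.

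Let $Y_1,\dots,Y_N$ be the i.i.d. channel outputs and put $T:=\prod_n q(Y_n)^\rho$. By (7), $\mathbb E[T]=e^{-NE_{\mathrm o}(\rho,Q)}$. A competitor must have positive likelihood to cause an error, so $u(\mathbf x,\mathbf y)\le\prod_nq(y_n)$ in every nonzero term of (4). Lemma 2 now gives

$$
\begin{aligned}
p(N,L)\le\mathbb E\big[\min\{1,LT^{1/\rho}\}\big]
&=\int_0^1\Pr\{T\ge(v/L)^\rho\}\,dv\\
&\le\frac{c\,L^\rho e^{-NE_{\mathrm o}(\rho,Q)}}{\sqrt{N+1}}\int_0^1v^{-\rho}\,dv .
\end{aligned}
$$

This proves (5), and hence item (i), with $K_1=c/(1-\rho)$. ∎

**Remark 3.** This case follows the outline of [6, Section III-C], including the integral representation of the minimum. Lemma 2 replaces the tilting and Berry–Esseen steps used there.

### C. Proof of item (ii) of Theorem 1

We begin with the variant of Gallager's bound described in the introduction. Let $\mathbf X\sim Q^N$, and for each fixed $\mathbf y$ define

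$$
A(\mathbf y):=\sup_{t>0}\;t\Pr\big\{W^N(\mathbf y|\mathbf X)^{1/(1+\rho)}\ge t\big\}.
$$

**Lemma 3.** For any pair $(Q,W)$ and any $\rho\in(0,1)$,

$$
p(N,L)\le\frac{L^\rho}{\rho(1-\rho)}\sum_{\mathbf y}A(\mathbf y)^{1+\rho}. \tag{8}
$$

*Proof:* Fix $\mathbf y$. Let $w_1>\dots>w_m$ be the positive values that $W^N(\mathbf y|\mathbf X)$ takes with positive probability. Put $u_0:=0$ and $u_j:=\Pr\{W^N(\mathbf y|\mathbf X)\ge w_j\}$. The choice $t=w_j^{1/(1+\rho)}$ shows that $w_j\le (A(\mathbf y)/u_j)^{1+\rho}$. The inner sum in (4) is therefore

$$
\sum_{j=1}^m(u_j-u_{j-1})\,w_j\min\{1,Lu_j\}\le A(\mathbf y)^{1+\rho}\sum_{j=1}^m(u_j-u_{j-1})\,g(u_j),
$$

where $g(u):=\min\{u^{-1-\rho},Lu^{-\rho}\}$. Since $g$ is decreasing, the last sum is at most

$$
\int_0^\infty g(u)\,du=\int_0^{1/L}Lu^{-\rho}\,du+\int_{1/L}^\infty u^{-1-\rho}\,du=\frac{L^\rho}{\rho(1-\rho)} .
$$

Summing over $\mathbf y$ gives (8). ∎

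Now let $(Q,W)$ be nonsingular. By definition, there is a letter $y_0$ for which $F:=W(y_0|X)^{1/(1+\rho)}$, with $X\sim Q$, takes two distinct positive values with positive probability. Let $c$ be its constant in Lemma 2. Let $k(\mathbf y)$ be the number of occurrences of $y_0$ in $\mathbf y$, and put

$$
h(y):=\sum_xQ(x)W(y|x)^{1/(1+\rho)}.
$$

For fixed $\mathbf y$, the variable $W^N(\mathbf y|\mathbf X)^{1/(1+\rho)}$ is a product of independent factors with means $h(y_n)$, and $k(\mathbf y)$ of these factors are distributed as $F$. By Lemma 2,

$$
A(\mathbf y)\le\frac{c}{\sqrt{k(\mathbf y)+1}}\prod_{n=1}^Nh(y_n). \tag{9}
$$

It remains to sum over $\mathbf y$. By the definition of $E_{\mathrm o}$, the function $f(y):=h(y)^{1+\rho}e^{E_{\mathrm o}(\rho,Q)}$ is a probability distribution on $\mathcal Y$, and $\theta:=f(y_0)>0$. Under $f^N$, the count $k(\mathbf y)$ is a binomial variable $B$ with parameters $N$ and $\theta$. Thus

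$$
\mathbb E\Big[\frac1{B+1}\Big]=\int_0^1\mathbb E[v^B]\,dv=\int_0^1(1-\theta+\theta v)^N\,dv\le\frac1{N\theta}.
$$

Since $(1+\rho)/2<1$, inequality (9) and Jensen's inequality give

$$
\begin{aligned}
\sum_{\mathbf y}A(\mathbf y)^{1+\rho}
&\le c^{1+\rho}\,e^{-NE_{\mathrm o}(\rho,Q)}\,\mathbb E\big[(B+1)^{-(1+\rho)/2}\big]\\
&\le\Big(\frac{c^2}{N\theta}\Big)^{(1+\rho)/2}e^{-NE_{\mathrm o}(\rho,Q)}.
\end{aligned}
$$

Together with (8), this proves (5), and hence item (ii), with

$$
K_2=\frac{(c^2/\theta)^{(1+\rho)/2}}{\rho(1-\rho)}. \qquad ∎
$$

**Remark 4.**

(i) Lemma 3 rests on the probability integral transform: for fixed $\mathbf y$, the variable $u(\mathbf X,\mathbf y)$ is uniform, apart from the effect of ties. Elkayam and Feder [12] build a one-shot coding framework on this fact. We have not seen (8) stated before. It is the step that removes the need for a second $N^{-1/2}$ estimate.

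(ii) The idea of counting output letters that witness nonsingularity appears in [6, Lemma 3]; see also [13, Section 3.4.5]. Because (9) holds for every $\mathbf y$, we can average over the count and need not discard atypical outputs.

## Appendix A: Proof of Lemma 1

Write $E:=E_{\mathrm o}(\cdot,Q)$, which is real analytic on $(-1,\infty)$. On $[0,1]$, its derivative is nonincreasing and passes from $I(Q;W)$ to the smaller value $R_{\mathrm{cr}}(Q)$. By analyticity, $E'$ is constant on no subinterval, so it is strictly decreasing there.

For $r\in(R_{\mathrm{cr}}(Q),I(Q;W))$, the maximizer in (1) at rate $r$ is therefore $\rho_r:=(E')^{-1}(r)\in(0,1)$, which is continuous in $r$. Using $\rho_R$ as a candidate at rate $r$, and $\rho_r$ as a candidate at rate $R$, we get

$$
-\rho_R\,(r-R)\le E_{\mathrm r}(r,Q)-E_{\mathrm r}(R,Q)\le-\rho_r\,(r-R).
$$

Letting $r\to R$ shows that $E_{\mathrm r}(\cdot,Q)$ has derivative $-\rho_R$ at $R$. ∎

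## Appendix B: Proof of Lemma 2

We may assume $\mathbb E[T]>0$. Write $T=GF_1\cdots F_k$, where the $F_j$ are the copies of $F$ and $G$ is the product of the remaining factors. The claim is invariant under rescaling $F$ and $G$, so take $\mathbb E[F]=\mathbb E[G]=1$.

Let $F_0$ be one more independent copy of $F$, and put

$$
S:=F_0T,\qquad \xi_j:=\frac{\mathbf 1\{F_j=a\}}{ap_a}-\frac{\mathbf 1\{F_j=b\}}{bp_b},\qquad \bar\xi:=\frac1{k+1}\sum_{j=0}^k\xi_j .
$$

Then $\mathbb E[\xi_jF_j]=0$ and $\mathbb E[\xi_j^2F_j]=\frac1{ap_a}+\frac1{bp_b}=:\sigma^2$. By independence, $\mathbb E[S]=1$ and $\mathbb E[\xi_i\xi_jS]=\sigma^2\mathbf 1\{i=j\}$. Hence $\mathbb E[\bar\xi^2S]=\sigma^2/(k+1)$. Now

$$
\Big(1-\frac ab\Big)\,t\Pr\{T\ge t\}\le\mathbb E\big[\min\{T,t\}-\min\{T,at/b\}\big]=\mathbb E\big[\xi_0\min\{S,at\}\big]. \tag{10}
$$

The inequality holds because the difference of the minima is nonnegative and equals $(1-a/b)t$ when $T\ge t$. The equality follows by averaging the right side over $F_0$.

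Since $S$ is symmetric in the i.i.d. variables $F_0,\dots,F_k$, we may replace $\xi_0$ in (10) by any $\xi_j$, and hence by $\bar\xi$. The Cauchy–Schwarz inequality then gives

$$
\mathbb E\big[\bar\xi\min\{S,at\}\big]\le\mathbb E\big[|\bar\xi|\,S\big]\le\sqrt{\mathbb E[\bar\xi^2S]\;\mathbb E[S]}=\frac{\sigma}{\sqrt{k+1}} .
$$

As $c=\sigma/(1-a/b)$ and $\mathbb E[T]=1$, this proves (6). ∎
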